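# Smooth Uncertainty Sets: Exact Semidefinite Reformulations of Size $n^{8/5+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth uncertainty set bounds $n$ uncertain parameters and their pairwise differences. Dualizing a robust linear constraint over such a set produces up to $n(n+1)$ nonnegative multipliers. We prove that, for every nonempty smooth set with arbitrary real bounds, these sign constraints can be replaced by one linear matrix inequality of order $O(n^{8/5}\log^{2/5}n)$ without changing the feasible decisions. The same bound holds for every nonempty polyhedron in $\mathbb R^n$ with a totally unimodular constraint matrix, and for optimal transport on $n$ points with arbitrary costs. This is an existence result. If the difference bounds may grow by a factor $1+\varepsilon$, we give an explicit matrix inequality of order $O(n\varepsilon^{-1/2}\log(n/\varepsilon))$. Both bounds concern the order of the inequality, not the number of scalar variables or the running time.

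## 1 Introduction

Polyhedral uncertainty sets owe much of their place in robust optimization to duality. A constraint that must hold in infinitely many scenarios becomes a finite system, with one nonnegative multiplier for each inequality of the set (Ben-Tal et al., 2009). This paper asks whether so many sign constraints are needed for the smooth uncertainty sets of Goldberg, Poss and Shtern (2025).

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Given a graph $G=([n],E)$, nonnegative bounds $\gamma$ and a nominal vector $\hat\delta$, the *smooth uncertainty set* is

$$\mathcal U_{\mathcal S}=\{\delta\in\mathbb R^n:\ |\delta_i-\hat\delta_i|\le\gamma_{ii}\ \ \forall i\in[n],\quad |\delta_i-\delta_j|\le\gamma_{ij}\ \ \forall\{i,j\}\in E\}.$$

We assume that it is nonempty, and consider the robust constraint

$$\delta^\top Cx+d^\top y\le c\qquad\forall\delta\in\mathcal U_{\mathcal S}\tag{1}$$

on decisions $(x,y)$. Write $\mathcal U_{\mathcal S}=\{\delta:A\delta\le b\}$, where $A$ has $N=2(n+|E|)$ rows and is totally unimodular. Then (1) holds if and only if some $\alpha\in\mathbb R^N$ satisfies

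$$A^\top\alpha=Cx,\qquad b^\top\alpha+d^\top y\le c,\qquad \alpha\ge0.\tag{2}$$

The last condition is a diagonal linear matrix inequality (LMI) of order $N$, which can be $n(n+1)$. Our main result replaces it by a polynomially smaller one.

**Theorem 1.** *Let $A\in\mathbb R^{N\times n}$ be totally unimodular, with $N\ge2$ distinct nonzero rows $a_e^\top$. Let $b\in\mathbb R^N$ be such that $\mathcal U=\{\delta:A\delta\le b\}$ is nonempty. There are positive semidefinite matrices $M_1,\dots,M_N$ of order*

$$O\big(N^{3/5}(n\log N)^{2/5}\big)$$

*such that*

$$\mathcal U=\{\delta:\ \exists Y\succeq0\ \text{ with }\ b_e-a_e^\top\delta=\langle M_e,Y\rangle\ \ \forall e\in[N]\}.\tag{3}$$

*The implied constant is absolute. In particular, the bound does not depend on $b$.*

Heller (1957) showed that $N\le n(n+1)$ for such matrices, so the order is $O(n^{8/5}\log^{2/5}n)$. The theorem applies in the following settings.

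- **Robust constraints.** In (2), the condition $\alpha\ge0$ can be replaced by $\sum_e\alpha_eM_e\succeq0$. The same matrices work for every robust linear constraint over the given set.
- **Transportation.** For any fixed $n\times n$ cost matrix, one such LMI can replace the $n^2$ nonnegativity constraints of the transportation problem, preserving the optimal value for all supplies and demands.
- **Polyhedral combinatorics.** Every polytope in $\mathbb R^n$ with a totally unimodular description, including every alcoved polytope, has semidefinite extension complexity $O(n^{8/5}\log^{2/5}n)$.

Goldberg et al. (2025) reformulate (1) with at most $n$ linear constraints when the signs of the entries of $Cx$ are known in advance and at most one differs from the others. For general sign patterns on dense graphs they propose column generation.

The closest general results come from extended formulations, whose sizes are governed by factorizations of the slack matrix (Yannakakis, 1991; Gouveia, Parrilo and Thomas, 2013). If each facet inequality takes only two values on the vertices, a semidefinite formulation of order $n+1$ exists (Gouveia, Parrilo and Thomas, 2010). This covers order polytopes, but not general weights. For the unweighted stable set polytopes of bipartite graphs, Aprile et al. (2017) give linear formulations of size $O(n^2/\log n)$; see also Hrubeš and Talebanfard (2021). We know of no earlier exact linear or semidefinite formulation of size $n^{2-\Omega(1)}$ for arbitrary weights.

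Approximate formulations can be obtained from graph spanners (Althöfer et al., 1993). In general, however, a spanner of stretch below $3$ needs quadratically many edges. Our second result has nearly linear size at every fixed accuracy. Let $\mathcal U_{\mathcal S}^{\varepsilon}$ be the smooth set obtained by multiplying each edge bound $\gamma_{ij}$, $i\neq j$, by $1+\varepsilon$.

**Theorem 2.** *For every nonempty smooth set and every $0<\varepsilon\le1$, there is a polytope $\mathcal U'$ with $\mathcal U_{\mathcal S}\subseteq\mathcal U'\subseteq\mathcal U_{\mathcal S}^{\varepsilon}$ that has a representation of the form (3) of order $O(n\varepsilon^{-1/2}\log(n/\varepsilon))$. For rational data it can be constructed in time polynomial in the input size and $1/\varepsilon$.*

Section 2 introduces semidefinite certificates. Section 3 proves Theorem 1, using a committee selection theorem from social choice and an interpolation argument from compressed sensing. Section 4 proves Theorem 2, and Section 5 concludes.

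## 2 Semidefinite Certificates

Let $\mathcal U=\{\delta:A\delta\le b\}$ be nonempty, and denote its slacks by $r_e(\delta)=b_e-a_e^\top\delta$. A *certificate of size $p$* is a list of positive semidefinite $p\times p$ matrices $M_1,\dots,M_N$ such that, for each $\delta\in\mathcal U$, some $Y\succeq0$ satisfies

$$\langle M_e,Y\rangle=r_e(\delta)\qquad\forall e\in[N].\tag{4}$$

The matrices $M_e$ are fixed, while $Y$ may depend on $\delta$ in any way. Diagonal matrices give a certificate of size $N$.

**Lemma 3.** *Every certificate satisfies (3). Moreover, for all $w\in\mathbb R^n$ and $\beta\in\mathbb R$, the inequality $w^\top\delta\le\beta$ holds on $\mathcal U$ if and only if some $\alpha\in\mathbb R^N$ satisfies*

$$A^\top\alpha=w,\qquad b^\top\alpha\le\beta,\qquad\sum_e\alpha_eM_e\succeq0.\tag{5}$$

*Proof.* Positive semidefinite matrices have nonnegative inner products, so (4) implies $\delta\in\mathcal U$. This proves (3).

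If $w^\top\delta\le\beta$ on $\mathcal U$, linear programming duality gives a solution of (5) with $\alpha\ge0$. Conversely, let $\alpha$ satisfy (5). For $\delta\in\mathcal U$ and $Y$ as in (4),

$$\beta-w^\top\delta\ \ge\ \sum_e\alpha_er_e(\delta)=\Big\langle\sum_e\alpha_eM_e,\,Y\Big\rangle\ \ge\ 0.\qquad\square$$

For a totally unimodular matrix, absolute values of homogeneous slacks can be represented in dimension $n$. The argument is a variant of the one for two-level polytopes.

**Lemma 4.** *If $A$ is totally unimodular, then for every $u\in\mathbb R^n$ there is a linear map $B:\mathbb R^n\to\mathbb R^n$ with $\|Ba_e\|^2=|a_e^\top u|$ for all $e$.*

*Proof.* Let $\sigma_e=1$ if $a_e^\top u\ge0$, and $\sigma_e=-1$ otherwise. By total unimodularity, the polytope

$$\{v\in[-1,1]^n:\ 0\le\sigma_ea_e^\top v\le1\ \ \forall e\}$$

has integral vertices $v^j$. It contains a small positive multiple of $u$, so $u=\sum_j\lambda_jv^j$ with $\lambda_j\ge0$. Since $\sigma_ea_e^\top v^j\in\{0,1\}$,

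$$|a_e^\top u|=\sum_j\lambda_j\sigma_ea_e^\top v^j=\sum_j\lambda_j(a_e^\top v^j)^2.$$

Take $B=\big(\sum_j\lambda_jv^j(v^j)^\top\big)^{1/2}$. $\square$

## 3 Exact Compact Reformulations

Suppose that inequality $e$ is assigned a fixed *reference scenario* $z\in\mathcal U$. Whenever $r_e(\delta)\ge r_e(z)$, we have

$$r_e(\delta)=|a_e^\top(z-\delta)|+r_e(z).\tag{6}$$

Lemma 4 represents the first term using $n$ coordinates per reference scenario, and the second term is a nonnegative constant. We first choose a few reference scenarios so that (6) fails for few inequalities at any one vertex. We then repair these exceptions, which vary with the vertex, using a shared block of coordinates. The repair slightly disturbs the other slacks, and a fixed-point argument removes the disturbance exactly.

### 3.1 Choosing Reference Scenarios

View the inequalities as voters and the scenarios as candidates, with each voter preferring a smaller slack. We need a small committee such that few voters prefer any single candidate to all its members. The following lemma is a form of the approximate stability theorem of Jiang, Munagala and Wang (2020), which builds on the stable lotteries of Cheng et al. (2020). We include their argument, with convenient constants.

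**Lemma 5.** *Let $\mathcal X$ be a finite nonempty set, let $r_1,\dots,r_N$ be real functions on $\mathcal X$, and write $r_e(\mathcal C)=\min_{z\in\mathcal C}r_e(z)$. For each integer $k\ge1$ there is a nonempty $\mathcal C\subseteq\mathcal X$ with $|\mathcal C|\le4k$ and*

$$|\{e:r_e(\delta)<r_e(\mathcal C)\}|\le 7N/k\qquad\forall\delta\in\mathcal X.$$

*Proof.* Fix $V\subseteq[N]$ and an integer $t\ge1$. If $\delta,z^1,\dots,z^t$ are independent samples from any distribution on $\mathcal X$, then $r_e(\delta)<\min_i r_e(z^i)$ has probability at most $1/(t+1)$. By the minimax theorem, there is therefore a random nonempty set $\mathcal D$ of size at most $t$ such that

$$\sum_{e\in V}\mathbb P[r_e(\delta)<r_e(\mathcal D)]\le\frac{|V|}{t+1}\qquad\forall\delta\in\mathcal X.\tag{7}$$

Let $\theta_e$ be a median of $r_e(\mathcal D)$. By averaging, some outcome $\mathcal D_0$ satisfies $r_e(\mathcal D_0)\le\theta_e$ on a set $V'\subseteq V$ with $|V'|\ge|V|/2$. If $e\in V'$ and $r_e(\delta)<r_e(\mathcal D_0)$, then $e$ contributes at least $1/2$ to (7). Hence each $\delta$ has at most $2|V|/(t+1)$ such indices.

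Start with $V_0=[N]$. In round $j=0,1,\dots$, apply this argument to $V_j$ with $t_j=\lfloor k2^{-j/2}\rfloor$. Add $\mathcal D_0$ to $\mathcal C$ and set $V_{j+1}=V_j\setminus V'$. Stop at the first $J$ with $t_J=0$. Then $|\mathcal C|\le k/(1-2^{-1/2})\le4k$.

Since $|V_j|\le2^{-j}N$, the indices removed in round $j$ contribute at most $2^{1-j/2}N/k$ exceptions for any $\delta$. The remaining set has $|V_J|\le2^{-J/2}N/k$, because $k2^{-J/2}<1$. The total is at most $2N/(k(1-2^{-1/2}))\le7N/k$. $\square$

### 3.2 Interpolating and Adjusting Slacks

The next lemma prescribes a linear map on any small subset of a fixed family of vectors, while keeping it small on the rest of the family. It is a vector-valued version of the dual certificate lemma of Candès and Tao (2005).

We use the following standard fact about restricted isometries (Foucart and Rauhut, 2013, Theorem 9.2). For $N\ge2$, an integer $t\ge1$ and $0<\zeta\le1/2$, there are $\varphi_1,\dots,\varphi_N\in\mathbb R^p$, with $p=O(\zeta^{-2}t\log N)$, such that

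$$(1-\zeta)\|\lambda\|^2\le\Big\|\sum_e\lambda_e\varphi_e\Big\|^2\le(1+\zeta)\|\lambda\|^2\tag{8}$$

whenever $\lambda\in\mathbb R^N$ has at most $3t$ nonzero entries.

**Lemma 6.** *Let $N\ge2$, let $t\ge1$ be an integer, and let $0<\eta\le1$. There are $\varphi_1,\dots,\varphi_N\in\mathbb R^p$, with $p=O(\eta^{-1}t\log N)$, having the following property.*

*Let $T\subseteq[N]$ with $|T|\le t$, let $\mathcal H$ be a finite-dimensional Euclidean space, and let $R\ge0$. For each $w\in\mathcal H^T$ with $\sum_{e\in T}\|w_e\|^2\le R^2$, there is a linear map $\Phi_w:\mathbb R^p\to\mathcal H$, depending continuously on $w$, such that*

$$\Phi_w\varphi_e=w_e\quad(e\in T),\qquad\|\Phi_w\varphi_e\|^2\le\eta R^2/t\quad(e\notin T).$$

*Proof.* Take the vectors in (8) with $\zeta=\sqrt\eta/4$. If $T=\emptyset$ or $R=0$, use the zero map.

Otherwise, for $\lambda\in\mathcal H^N$ put $F\lambda=\sum_e\varphi_e\otimes\lambda_e$, and let $\lambda_I$ denote $\lambda$ with the entries outside $I$ set to zero. Applying (8) to each coordinate of $\mathcal H$ gives the same inequalities for $F$. By polarization, $|\langle F\lambda,F\mu\rangle|\le\zeta\|\lambda\|\|\mu\|$ when the supports of $\lambda$ and $\mu$ are disjoint and have total size at most $3t$.

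Let $F\lambda=0$. Sort the indices outside $T$ by decreasing $\|\lambda_e\|$, and split them into consecutive blocks $T_1,T_2,\dots$ of size $t$, the last possibly smaller. With $I=T\cup T_1$,

$$(1-\zeta)\|\lambda_I\|^2\le\|F\lambda_I\|^2=-\sum_{j\ge2}\langle F\lambda_I,F\lambda_{T_j}\rangle\le\zeta\|\lambda_I\|\sum_{j\ge2}\|\lambda_{T_j}\|.$$

The sorting gives $\|\lambda_{T_j}\|\le t^{-1/2}\sum_{e\in T_{j-1}}\|\lambda_e\|$. Consequently,

$$\|\lambda_T\|\le\frac{2\zeta}{\sqrt t}\sum_{e\notin T}\|\lambda_e\|\qquad\forall\lambda\in\ker F.\tag{9}$$

Fix any $w\in\mathcal H^T$. By (9), the rule

$$(\lambda_e)_{e\notin T}\longmapsto-\sum_{e\in T}\langle w_e,\lambda_e\rangle,\qquad\lambda\in\ker F,$$

is a well-defined linear functional on a subspace of $\mathcal H^{[N]\setminus T}$. Its norm with respect to $\sum_{e\notin T}\|\lambda_e\|$ is at most $2\zeta\|w\|/\sqrt t$. The Hahn–Banach theorem gives vectors $w_e$, $e\notin T$, each of at most this norm, such that the completed tuple $(w_e)_{e\in[N]}$ is orthogonal to $\ker F$. The tuple thus lies in the range of $F^\top$. This means that $w_e=\Phi\varphi_e$ for all $e$, for some linear map $\Phi$.

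For continuity, take a polytope in $\mathcal H^T$ that contains the ball of radius $R$ and lies in the ball of radius $2R$. Triangulate it, choose $\Phi$ as above at each vertex, and extend affinely over each simplex. The equations on $T$ are preserved. By convexity, so is the bound $\|\Phi\varphi_e\|\le4\zeta R/\sqrt t=R\sqrt{\eta/t}$ outside $T$. $\square$

The last tool adjusts many squared lengths independently, by small amounts, using few coordinates. It is the standard bound $\gamma_2(X)\le\sqrt q\,\max_{ij}|X_{ij}|$ on the factorization norm of a $q\times q$ matrix (see Linial et al., 2007), in the form we need.

**Lemma 7.** *For integers $s,q\ge1$ there are $\tau_1,\dots,\tau_s\in\mathbb R^p$, with $p\le2s/q+2q$, having the following property. For each $\ell\in[0,q^{-1/2}]^s$ there is a linear map $D_\ell:\mathbb R^p\to\mathbb R^{q+1}$, depending continuously on $\ell$, with*

$$\|D_\ell\tau_e\|^2=1-\ell_e\qquad\forall e\in[s].$$

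*Proof.* Arrange the indices in $\lceil s/q^2\rceil$ arrays of size $q\times q$, and set $\ell=0$ in unused positions. Give each row and each column of each array its own basis vector. Let $\tau_e$ be the sum of the basis vectors of the row and column containing $e$.

Let $f_0,\dots,f_q$ be an orthonormal basis of $\mathbb R^{q+1}$. Within each array, map row $i$ to $f_i/\sqrt2$, and map column $j$ to

$$\frac1{\sqrt2}\Big(\sqrt{1-\textstyle\sum_i\ell_{ij}^2}\;f_0-\sum_i\ell_{ij}f_i\Big).$$

The square root is defined because $\ell_{ij}\le q^{-1/2}$. Both images have squared length $1/2$, and their inner product is $-\ell_{ij}/2$. $\square$

### 3.3 Constructing the Certificate

*Proof of Theorem 1.* By Lemma 3, it suffices to construct a certificate. Let $L=\log_2N$. If $N\le nL$, the diagonal certificate is small enough. Otherwise set

$$q=\Big\lceil\Big(\frac N{nL}\Big)^{2/5}\Big\rceil,\qquad k=\Big\lceil\frac N{nq}\Big\rceil,\qquad s=\Big\lceil\frac{7N}k\Big\rceil,\qquad\eta=q^{-1/2}.$$

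Then $q\le2N/n$, so $k\le2N/(nq)$. Also $s\le8nq$, and $q=O(n)$ by Heller's bound.

Write $\mathcal U=\operatorname{conv}(\mathcal X)+\{u:Au\le0\}$ with $\mathcal X$ finite. We first treat the scenarios in $\mathcal X$.

**Step 1: the fixed vectors.** Apply Lemma 5 to the slacks on $\mathcal X$. Assign each index $e$ to a member of $\mathcal C$ that minimizes $r_e$. Split the indices assigned to each member into as few groups of size at most $s$ as possible. This partitions $[N]$ into groups $I_1,\dots,I_K$, where

$$K\le4k+N/s\le5k.$$

Let $z^g$ be the reference scenario of group $g$, and put $\rho_e=r_e(z^g)\ge0$ for $e\in I_g$.

Give each group a private copy of $\mathbb R^n\oplus\mathbb R^{p_1}$, where Lemma 7 supplies vectors $\tau_e\in\mathbb R^{p_1}$ for $e\in I_g$. Add one shared space $\mathbb R^{p_2}$, containing the vectors $\varphi_e$ of Lemma 6 for $t=2s$. For $e\in I_g$ define

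$$v_e=a_e\ \oplus\ \sqrt{\rho_e}\,\tau_e\ \oplus\ \sqrt{\rho_e}\,\varphi_e.$$

The first two components lie in the private space of group $g$, and the third lies in the shared space. All other components are zero.

Since $p_1\le2s/q+2q=O(n)$ and $p_2=O(s\sqrt q\,L)$, the total dimension is

$$K(n+p_1)+p_2=O\big(N/q+nq^{3/2}L\big)=O\big(N^{3/5}(nL)^{2/5}\big).$$

Now fix $\delta\in\mathcal X$ and abbreviate $r_e=r_e(\delta)$. We will find a linear map $\Lambda$ with $\|\Lambda v_e\|^2=r_e$ for every $e$.

**Step 2: the private coordinates.** Let

$$S=\{e:r_e<\rho_e\}.$$

By Lemma 5, $|S|\le s$. Note that $\rho_e>0$ for $e\in S$.

Take mutually orthogonal Euclidean spaces $\mathcal H_g=\mathbb R^n\oplus\mathbb R^{q+1}\oplus\mathbb R\xi_g$, where $\xi_g$ is a unit vector. Lemma 4, applied to $z^g-\delta$, gives $B_g$ with $\|B_ga_e\|^2=|r_e-\rho_e|$ for $e\in I_g$.

Let $\ell\in[0,\eta]^N$ be a parameter, to be chosen in Step 4. Let $D_g$ be the map of Lemma 7 for its restriction to $I_g$, padded with zeros. For $e\in I_g$ put

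$$h_e=B_ga_e\ \oplus\ \sqrt{\rho_e}\,D_g\tau_e\ \oplus\ 0\ \in\mathcal H_g.$$

Then

$$\|h_e\|^2=|r_e-\rho_e|+\rho_e(1-\ell_e).\tag{10}$$

**Step 3: repairing the exceptions.** For each $g$ let $T_g=I_g\cup S$, so that $|T_g|\le2s$. Prescribe vectors in $\mathcal H_g$ by

$$w^g_e=\begin{cases}(\sqrt{r_e}\,\xi_g-h_e)/\sqrt{\rho_e},&e\in I_g\cap S,\\0,&e\in T_g\setminus(I_g\cap S).\end{cases}$$

For $e\in I_g\cap S$, we have $\xi_g\perp h_e$, so (10) gives

$$\|w_e^g\|^2=\frac{r_e+(\rho_e-r_e)+\rho_e(1-\ell_e)}{\rho_e}\le2.$$

Apply Lemma 6 with $T=T_g$ and $R^2=2|I_g\cap S|$. It gives linear maps $\Phi_g:\mathbb R^{p_2}\to\mathcal H_g$ such that

$$\Phi_g\varphi_e=w_e^g\quad(e\in T_g),\qquad\|\Phi_g\varphi_e\|^2\le\eta\,\frac{|I_g\cap S|}s\quad(e\notin T_g).\tag{11}$$

Neither $T_g$ nor $R$ depends on $\ell$, so $\Phi_g$ depends continuously on $\ell$.

Define $\Lambda$, with values in $\bigoplus_g\mathcal H_g$, to act as $B_g\oplus D_g$ on the private space of group $g$ and as $\sum_g\Phi_g$ on the shared space. For $e\in I_g$,

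$$\Lambda v_e=h_e+\sqrt{\rho_e}\sum_{g'}\Phi_{g'}\varphi_e.$$

If $e\in S$, then $e$ belongs to every $T_{g'}$, and the terms with $g'\ne g$ vanish. Thus $\Lambda v_e=\sqrt{r_e}\,\xi_g$, which has the required length for every $\ell$.

If $e\notin S$, then $\Phi_g\varphi_e=0$. The remaining terms are orthogonal to $h_e$ and to one another. Since $r_e\ge\rho_e$, equation (10) gives

$$\|\Lambda v_e\|^2=r_e+\rho_e\big(\Psi_e(\ell)-\ell_e\big),\qquad\text{where }\ \Psi_e(\ell)=\sum_{g'\ne g}\|\Phi_{g'}\varphi_e\|^2.\tag{12}$$

**Step 4: removing the error.** Set $\Psi_e=0$ for $e\in S$. An index $e\in I_g\setminus S$ lies outside $T_{g'}$ for all $g'\ne g$. Therefore (11) gives

$$0\le\Psi_e(\ell)\le\eta|S|/s\le\eta.$$

So $\Psi$ is a continuous map from $[0,\eta]^N$ to itself. By Brouwer's theorem it has a fixed point. At that point, Step 3 gives $\|\Lambda v_e\|^2=r_e$ for all $e$. Equivalently, $Y=\Lambda^\top\Lambda\succeq0$ satisfies

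$$\langle v_ev_e^\top,Y\rangle=r_e(\delta)\qquad\forall e\in[N].$$

**Step 5: arbitrary scenarios.** The slacks are affine, so taking convex combinations extends the last identity to $\operatorname{conv}(\mathcal X)$. Adding a recession direction $u$ increases $r_e$ by $|a_e^\top u|$, which Lemma 4 represents in one further block of order $n$. Hence

$$M_e=v_ev_e^\top\oplus a_ea_e^\top,\qquad e\in[N],$$

is a certificate of the required size. $\square$

### 3.4 Robust Counterparts and Transportation Problems

Theorem 1 and Lemma 3 give the reformulation of (1).

**Corollary 1.** *For every nonempty smooth set $\mathcal U_{\mathcal S}=\{\delta:A\delta\le b\}$, there are matrices $M_e$ of order*

$$O\big((n+|E|)^{3/5}(n\log n)^{2/5}\big)$$

*such that, for all $C,d,c$, a pair $(x,y)$ satisfies (1) if and only if some $\alpha\in\mathbb R^N$ satisfies*

$$A^\top\alpha=Cx,\qquad b^\top\alpha+d^\top y\le c,\qquad\sum_e\alpha_eM_e\succeq0.$$

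Goldberg et al. (2025) show that the adversarial problem for a smooth set is dual to a minimum-cost flow problem. On the flow side, the theorem reads as follows.

**Corollary 2.** *For every cost matrix $(c_{ij})\in\mathbb R^{n\times n}$, there are matrices $M_{ij}$ of order $O(n^{8/5}\log^{2/5}n)$ with the following property. For all $\mu,\nu\in\mathbb R_+^n$ of equal total mass, the optimal transportation cost from $\mu$ to $\nu$ equals*

$$\min\Big\{\sum_{i,j}c_{ij}\pi_{ij}:\ \pi\in\mathbb R^{n\times n},\ \ \pi\mathbf 1=\mu,\ \ \pi^\top\mathbf 1=\nu,\ \ \sum_{i,j}\pi_{ij}M_{ij}\succeq0\Big\}.$$

*Proof.* The optimal cost is the maximum of $\mu^\top u-\nu^\top v$ subject to $u_i-v_j\le c_{ij}$ for all $i,j$. This system is feasible and totally unimodular. Apply Theorem 1 and Lemma 3. $\square$

The corollary preserves the optimal value. A minimizer $\pi$ need not be entrywise nonnegative.

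**Remark.** A certificate remains valid when affine functions are substituted for the variables. Theorem 1 therefore covers any feasible system of bounds on pairwise differences of $p$ affine functions of $\delta$, with size $O(p^{8/5}\log^{2/5}p)$. Taking the functions $0,\pm\delta_1,\dots,\pm\delta_n$ permits bounds on sums $\delta_i+\delta_j$ as well, which model negative dependence.

## 4 Approximate Reformulations of Nearly Linear Size

When the edge bounds may be rounded, reference scenarios are unnecessary. We write each rounded bound with two digits and attach one digit to each endpoint of the edge. To avoid dependence on the range of the weights, we contract much shorter edges, a standard device in shortest path algorithms (Klein and Subramanian, 1997).

*Proof of Theorem 2.* For $k\in\mathbb Z$ let

$$E_k=\{\{i,j\}\in E:2^k\le\gamma_{ij}<2^{k+1}\},\qquad h_k=\varepsilon2^k/7.$$

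Choose a representative in each component of the graph formed by the edges of weight at most $h_k/n$. Let $\pi_k(i)$ be the representative of the component of $i$.

Define $\mathcal U'$ by three kinds of constraints:

1. the original bounds $|\delta_i-\hat\delta_i|\le\gamma_{ii}$;
2. the equations $\delta_i=\delta_j$ along a spanning forest of the zero-weight edges;
3. for each $k$ and each $\{i,j\}\in E_k$ with $\pi_k(i)\ne\pi_k(j)$, the bound

$$|\delta_{\pi_k(i)}-\delta_{\pi_k(j)}|\le h_km_{ij},\qquad m_{ij}=\lceil\gamma_{ij}/h_k\rceil+2.\tag{13}$$

**Inclusions.** If $\delta\in\mathcal U_{\mathcal S}$, then $|\delta_i-\delta_{\pi_k(i)}|\le h_k$ for all $i$ and $k$. Thus (13) holds, and $\mathcal U_{\mathcal S}\subseteq\mathcal U'$.

Conversely, let $\delta\in\mathcal U'$. We prove $|\delta_i-\delta_j|\le(1+\varepsilon)\gamma_{ij}$ by induction over the nonempty classes $E_k$, in increasing order. The bound holds on zero-weight edges. Every edge of weight at most $h_k/n$ has weight zero or belongs to an earlier class, so $|\delta_i-\delta_{\pi_k(i)}|\le2h_k$. For $\{i,j\}\in E_k$ it follows that

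$$|\delta_i-\delta_j|\le h_km_{ij}+4h_k\le\gamma_{ij}+7h_k\le(1+\varepsilon)\gamma_{ij}.$$

**The certificate.** The first two kinds of constraints need a diagonal block of order at most $4n$.

Let $q=\lceil5/\sqrt\varepsilon\rceil$. Since $m_{ij}\le17/\varepsilon<q^2$, we can write $m_{ij}=\alpha q+\beta$ with $\alpha,\beta\in\{0,\dots,q-1\}$. The slack of $\delta_u-\delta_v\le h_km_{ij}$ is then

$$(\delta_v+h_k\alpha q)-(\delta_u-h_k\beta).$$

Let $n_k$ be the number of representatives occurring in (13) at level $k$. Form a vector $\omega\in\mathbb R^{2qn_k}$ from the numbers $\delta_v+h_k\alpha q$ and $\delta_v-h_k\beta$, over all these representatives and all digits. On $\mathcal U'$, each slack at this level equals $|\omega_a-\omega_{a'}|$ for a fixed pair $a,a'$.

Let $f_a$ denote the standard basis vectors. The matrix with rows $(f_a-f_{a'})^\top$ is totally unimodular. By Lemma 4, the matrices $(f_a-f_{a'})(f_a-f_{a'})^\top$ therefore represent all level-$k$ slacks in a block of order $2qn_k$.

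**Size.** Let $\kappa(t)$ be the number of components of the graph formed by the edges of weight at most $t$. Every component counted by $n_k$ merges with another by threshold $2^{k+1}$. Hence

$$n_k\le2\big(\kappa(h_k/n)-\kappa(2^{k+1})\big).$$

The function $\kappa$ decreases by less than $n$ in total. Each decrease is counted at no more than $\log_2(14n/\varepsilon)+1$ levels. Thus $\sum_kn_k=O(n\log(n/\varepsilon))$, and the total order is $O(n\varepsilon^{-1/2}\log(n/\varepsilon))$.

At most $|E|$ levels are nonempty. Each requires only connected components and rounding, which gives the claimed construction time. $\square$

By Lemma 3, the resulting robust counterpart accepts only decisions that are feasible for $\mathcal U_{\mathcal S}$, and it accepts every decision that is feasible for $\mathcal U^\varepsilon_{\mathcal S}$.

## 5 Summary and Conclusion

We have shown that an exact conic reformulation of a smooth uncertainty set does not need quadratic size. An LMI of order $O(n^{8/5}\log^{2/5}n)$ suffices for every graph, all real bounds and every sign pattern, and more generally for every feasible totally unimodular system. Enlarging the difference bounds by any fixed factor above one reduces the order to $O(n\log n)$.

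Two questions are left unanswered here. First, we do not know the optimal exponent for exact formulations. An $n$-dimensional polytope requires order at least $n+1$ (Gouveia, Robinson and Thomas, 2013), and we prove no stronger lower bound. Second, we give no efficient algorithm for selecting the reference scenarios in Theorem 1. Both reformulations may also keep quadratically many scalar multipliers, so their computational value is a separate matter.
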